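# A Short Proof of Correctness for 1-Factor Causal Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent variables are usually studied through measured indicators, so one must first decide which indicators measure the same latent. The *FindOneFactorClusters* (FOFC) algorithm of Kummerfeld and Ramsey makes this decision from vanishing tetrads. Their main theorem says that FOFC is sound and complete, even if the latents are related nonlinearly or cyclically. Its proof rests on the extended trek separation theorem, a lemma derived from the tetrad representation theorem, and a uniqueness theorem for latents. We give a self-contained proof that needs none of these. FOFC computes the classes of an equivalence relation, and the latent behind each class is found by evaluating tetrads on trees. The proof also shows that every member of an output cluster, with at most one exception, is a child of that latent and has no other edge.

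## 1. INTRODUCTION

A questionnaire may devote twenty items to a single trait, yet its designer cannot be sure what each item measures. Some items respond to a second trait, and some answers affect later answers. Before studying how the traits influence one another, a researcher needs groups of items whose covariances are explained by one latent variable each.

Silva et al. [6] showed how to find such groups from tetrad constraints, and Silva and Scheines [5] obtained related results for nonlinearly dependent latents. Kummerfeld and Ramsey [2] introduced the faster FOFC algorithm. Their Theorem 6 states that it outputs exactly the maximal pure clusters with at least three members.

Theirs is the only proof of this theorem that we know, and much of its work is imported. To pass from clusters to tetrads, it uses Spirtes's extension [7] of the trek separation theorem [12]. To pass back, it uses Lemma 9 of [6], which derives a separating vertex from the tetrad representation theorem [8]. The latter has been reproved by analyzing choke points [4], by factoring covariance polynomials [11], and by determinant expansions and max-flow min-cut [12]. With any of these proofs, one must still reconcile the choke points of different tetrads and then handle nonlinearity and cycles.

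In this paper we avoid characterizing when a single tetrad vanishes. A constraint that holds for all parameter values still holds when every edge outside a chosen tree is given coefficient zero. In a tree, all three tetrads of four correlated variables can vanish only if the variables are joined in a star. Exchanging the legs of such a star locates the latent, and shows that nearly every member of the cluster is attached to it by a single edge. Only those edges need to be linear, so the rest of the model requires no analysis.

Several ingredients have precedents. The path rule for covariances is Wright's [13], and setting coefficients to zero is a standard device. Pearl and Tarsi [3] used quartets of correlations to reconstruct models that are themselves trees. Our equivalence relation is the parallel-rows criterion of Bing, Bunea and Wegkamp [1, Proposition 1], and Squires et al. [10] cluster by a similar pairwise test. Our contribution is the leg-exchange argument for arbitrary graphs and the resulting proof, which invokes no outside theorem.

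### 1.1 Structural Equation Models

A structural equation model (SEM) expresses each of finitely many variables as a function of its parents and its own error. The variables consist of the *indicators* $\mathbf O$ and the *latents*. The path diagram $G$ has an edge $x\to y$ when $x$ is a parent of $y$, and edges $x\leftrightarrow y$ record dependence between errors. If no bidirected edge touches $x$, then its error $\epsilon_x$ is independent of the collection of all other errors. Directed cycles are allowed.

As in [2, §1.1], each variable is a function of its own error and those of its ancestors, and variances are finite and positive. We write $\sigma_{xy}$ for covariance. A *quartet* $\{a,b,c,d\}$ of distinct indicators *vanishes* if its three tetrad constraints hold:
$$\sigma_{ab}\sigma_{cd}=\sigma_{ac}\sigma_{bd}=\sigma_{ad}\sigma_{bc}.$$
The graph $G$ *entails* a constraint if the constraint holds in the linear SEM on $G$ for all parameter values, zero coefficients included. The true SEM need not be linear.

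### 1.2 Pure 1-Factor Measurement Models

A latent $L$ is a *key latent* for $\mathbf M\subseteq\mathbf O$ if each member of $\mathbf M$ has zero partial correlation with each other indicator given $L$. Equivalently,
$$\sigma_{mx}\,\sigma_{LL}=\sigma_{mL}\,\sigma_{Lx}\qquad\text{for all } m\in\mathbf M,\ x\in\mathbf O\setminus\{m\}.\tag{1}$$
A set with a key latent is a *1-separable cluster* [2, §4.1]. The definition in [2] also excludes zero partial correlations among indicators, but that clause repeats a standing assumption.

Theorem 6 of [2] speaks of the indicator sets of pure 1-factor measurement submodels with one latent. Its proof identifies these sets with the 1-separable clusters, in both directions, and we give the phrase the same meaning. Section 5 shows that no definition in terms of the graph alone could make the theorem true in this generality.

An indicator $m$ is a *pure child* of a vertex $v$ if $v\to m$ is the only edge at $m$. In that case $m$ is an ancestor of no other variable, so $\epsilon_m$ is independent of every other variable. If $m=\alpha_m v+\epsilon_m$, it follows that
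$$\sigma_{my}=\alpha_m\sigma_{vy}\qquad\text{for every variable } y\ne m.\tag{2}$$
Taking $y=v$ and $y=x$ shows that $m$ has zero partial correlation with any third variable $x$ given $v$.

## 2. TREKS

A *path* has distinct vertices and may traverse edges in either direction. A single vertex counts as a path. A *collider* is an interior vertex at which both edges of the path have arrowheads, and a *trek* is a path without colliders. A trek is *into* its endpoint $v$ if it has an arrowhead at $v$. Subpaths of treks are treks. We use two further facts.

**(T1)** From any vertex of a trek, a directed subpath leads to one of its endpoints. Indeed, an interior vertex has an outgoing edge on the trek, and since there are no colliders, the later edges on that side point the same way.

**(T2)** If a trek from $x$ meets a directed path ending at $y$, they can be *spliced* into a trek from $x$ to $y$. Follow the trek to the first common vertex, and then follow the directed path.

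**THEOREM 1 (FOREST TEST).** *Suppose $G$ entails that the quartet $\{a,b,c,d\}$ vanishes.*

*(i) Let $F$ be a subgraph of $G$ that is a forest when directions are ignored. If $F$ contains treks from $a$ to $b$ and from $c$ to $d$, then it contains a trek between every two members of the quartet.*

*(ii) Every trek from $a$ to $b$ meets every trek from $c$ to $d$.*

PROOF. Consider the linear SEM with unit error variances in which the edges of $F$ have a small parameter $t>0$ and all other edges have parameter zero. Each variable is a positive combination of its own error and the errors of its ancestors in $F$. Two variables therefore have positive covariance if a trek of $F$ joins them, and zero covariance otherwise. In this model $\sigma_{ab}\sigma_{cd}>0$, so all three tetrad products are positive. This proves (i). Two disjoint treks would form a forest violating (i), which proves (ii). □

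## 3. ALGORITHM

The correctness theorem concerns FOFC when its tetrad tests give the population answers. The algorithm has a parameter $GPar\in(0,1]$ and three stages [2, §3].

1. *FindPureClusters* puts a triple on *PureList* if it forms a vanishing quartet with each remaining indicator.
2. *GrowClusters* starts with these triples as its clusters. It adds an indicator $o$ to a cluster $\mathbf C$ if *PureList* contains at least a fraction $GPar$ of the triples made of $o$ and two members of $\mathbf C$. It then deletes from *PureList* the triples inside the enlarged cluster.
3. *SelectClusters* repeatedly outputs a largest remaining cluster and discards every cluster that meets it.

In stage 2, we take each cluster to be grown as far as possible before the next is started. The proof in [2] takes for granted that deletions do not obstruct growth, and this requires some such convention (see Section 5). If the deletions are omitted, any order will do.

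## 4. CORRECTNESS

We first determine the output of FOFC by algebra alone. We then find a key latent for each output cluster. Soundness and completeness follow together at the end.

### 4.1 Definitions and Assumptions

We work under the assumptions of [2].

**(A1)** There are at least four indicators. Every two are joined by a trek and have nonzero covariance, and $G$ entails no vanishing partial correlation among indicators.

**(A2)** Every tetrad constraint that holds among the indicators is entailed by $G$.

**(A3)** Indicators depend linearly on their latent parents.

**(A4)** Every latent is an ancestor of at least two indicators.

Assumptions (A1)–(A3) come from [2, §4.1 and Theorem 5], where zero and entailed-zero partial correlations are treated interchangeably. Faithfulness relative to a nonlinear family that contains the linear models, as in [7, §4], implies (A2). Assumption (A4) follows from the convention of [2, §1.2] that the variables form a minimal set containing $\mathbf O$ and closed under taking common causes. The indicators, together with the latents satisfying (A4), already form a set with this closure property.

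Indicators $a$ and $b$ are *twins*, written $a\sim b$, if the ratio $\sigma_{ax}/\sigma_{bx}$ is the same for all $x\in\mathbf O\setminus\{a,b\}$.

A *star* on a set of indicators consists of a vertex $v$, its *center*, and one path from $v$ to each of the indicators, its *legs*. Any two legs must meet only at $v$ and together form a trek. A leg may consist of $v$ alone.

### 4.2 Theorems and Proofs

**THEOREM 2 (OUTPUT OF FOFC).** *The relation $\sim$ is an equivalence relation. A triple is put on PureList if and only if it lies in one class. FOFC outputs exactly the classes with at least three members.*

PROOF. Reflexivity and symmetry are clear. Let $a,b,c$ be distinct, and suppose $a\sim b$ and $b\sim c$, with ratios $r$ and $s$. Then $\sigma_{ax}=rs\,\sigma_{cx}$ for $x\notin\{a,b,c\}$, and also $\sigma_{ab}=s\,\sigma_{ac}=rs\,\sigma_{cb}$. Hence $a\sim c$.

A triple $\{a,b,c\}$ is put on *PureList* exactly when
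$$\sigma_{ax}\sigma_{bc}=\sigma_{bx}\sigma_{ac}=\sigma_{cx}\sigma_{ab}\qquad\text{for all }x\in\mathbf O\setminus\{a,b,c\}.$$
The first equality says that $a\sim b$, and the second says that $b\sim c$.

Since $GPar>0$, no cluster grows beyond its class. While the first cluster of a class is being grown, the only deleted triples of that class lie inside the cluster. Every missing member of the class is therefore accepted, and the cluster becomes the whole class. So at each step, *SelectClusters* outputs a whole class and discards just the clusters inside it. □

**THEOREM 3 (ADDING A LEG).** *Let $\{a,b,c,x\}$ be a vanishing quartet, and let $S$ be a star on $\{a,b,c\}$ with center $v$. Then any trek from $x$ to a vertex of $S$ first meets $S$ at $v$. Its segment from $x$ to $v$ extends $S$ to a star on the quartet.*

PROOF. By (A2), Theorem 1 applies to the quartet. Cut the trek at its first vertex $q$ in $S$, and attach it to $S$ to form a tree $F$. By (T1), a directed path in $S$ leads from $q$ to one of $a,b,c$. By (T2), a trek of $F$ joins $x$ to that indicator. The other two indicators are joined by a trek of $S$. By Theorem 1(i), the paths of $F$ between members of the quartet are therefore all treks.

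Suppose $q\ne v$, say with $q$ on the leg of $a$. Then the treks of $F$ from $x$ to $a$ and from $b$ to $c$ are disjoint, contrary to Theorem 1(ii). So $q=v$, and $F$ is a star. □

**THEOREM 4 (COMMON CENTER).** *Let $\mathbf M$ be a class with at least three members. There is a vertex $v$ such that, for all $m\in\mathbf M$ and $x\in\mathbf O\setminus\{m\}$:*

*(i) every trek between $m$ and $x$ contains $v$;*

*(ii) $m$ and $x$ do not both have treks into $v$.*

PROOF. Call a quartet *good* if at least three of its members lie in $\mathbf M$. Good quartets vanish by Theorem 2.

Take a good quartet $\{a,b,c,d\}$ and a trek $\pi$ from $a$ to $b$. By Theorem 1(ii), $\pi$ meets a trek from $c$ to $d$. By (T1), a directed path therefore leads from $\pi$ to $c$ or $d$, say to $c$. Shorten this path so that only its first vertex $v$ lies on $\pi$. Together with $\pi$, it forms a star on $\{a,b,c\}$ with center $v$. Theorem 3, applied to a trek from $d$ to $a$, extends this star to the quartet.

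If a good quartet has a star with center $v$, so does any good quartet sharing three members with it: drop one leg and add the new one by Theorem 3. We can reach any good quartet by such steps, bringing in its missing members one at a time, those in $\mathbf M$ first. So every good quartet has a star with center $v$.

Given $m$ and $x$, take such a star on a good quartet containing both. Dropping the leg of $x$ and applying Theorem 3 gives (i). If both $m$ and $x$ had treks into $v$, Theorem 3 would let us substitute these treks for their legs, one after the other. The two new legs would form a collider at $v$, which is impossible in a star. This gives (ii). □

**THEOREM 5 (KEY LATENT).** *The vertex $v$ of Theorem 4 is a key latent for $\mathbf M$. All members of $\mathbf M$, with at most one exception, are pure children of $v$.*

PROOF. Let $m\in\mathbf M\setminus\{v\}$ have no trek into $v$. We claim that $m$ is a pure child of $v$. Suppose an edge joins $m$ to some $u\ne v$. A directed path leads from $u$ to an indicator $x\ne m$: take the one-vertex path if $u$ is an indicator, and use (A4) otherwise. Splicing the edge with this path gives a trek from $m$ to $x$, which contains $v$ by Theorem 4(i). Since $v\ne m,u$, the trek enters $v$ along the directed path. Thus $m$ has a trek into $v$, a contradiction. So every edge at $m$ joins it to $v$, and none has an arrowhead at $v$. Since $m$ is not isolated, the claim follows.

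By Theorem 4(ii), at most one member of $\mathbf M$ has a trek into $v$. As $|\mathbf M|\ge3$, the claim gives $v$ at least one pure child. If $v$ were an indicator, (2) would show that $G$ entails a vanishing partial correlation among indicators, contrary to (A1). So $v$ is a latent $L$, and all members of $\mathbf M$ but at most one are its pure children.

By (A3) and (2), equation (1) holds whenever either $m$ or $x$ is a pure child of $L$. In the remaining case, $m$ is the exceptional member and $x\notin\mathbf M$. Choose two pure children $a,b\in\mathbf M$. The quartet $\{m,a,b,x\}$ vanishes, so (2) gives
$$\sigma_{mx}=\frac{\sigma_{am}\sigma_{bx}}{\sigma_{ab}}=\frac{\alpha_a\sigma_{Lm}\cdot\alpha_b\sigma_{Lx}}{\alpha_a\alpha_b\,\sigma_{LL}}=\frac{\sigma_{mL}\sigma_{Lx}}{\sigma_{LL}}.$$
This is (1). □

**THEOREM 6 (SOUNDNESS AND COMPLETENESS).** *FOFC outputs $\mathbf M$ if and only if $|\mathbf M|\ge3$ and $\mathbf M$ is maximal under inclusion among the 1-separable clusters, that is, among the indicator sets of pure 1-factor measurement submodels with one latent.*

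PROOF. Let $a$ and $b$ lie in a set with key latent $L$. By (1), $\sigma_{ax}/\sigma_{bx}=\sigma_{aL}/\sigma_{bL}$ for every other indicator $x$, so $a\sim b$. Thus every 1-separable cluster lies in one class. By Theorem 5, every class with at least three members is itself 1-separable. These classes are therefore exactly the maximal 1-separable clusters with at least three members. By Theorem 2, they are the output of FOFC. □

*Remark.* Key latents are also described in [2] by d-separation, and Theorem 4 gives this property too. Let $m\in\mathbf M$ and $x$ be distinct indicators other than $v$. Suppose a path between them is active given $v$, meaning that $v$ is not a noncollider on it and each collider has a directed path to $v$. By Theorem 4(i), the path has a collider. From each end, follow it to the nearest collider and splice with a directed path to $v$. This gives treks into $v$ from both $m$ and $x$, contrary to Theorem 4(ii). So $v$ d-separates $m$ from $x$.

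In a linear SEM, even one with cycles and correlated errors, d-separation implies that the corresponding partial correlation is zero [9]. For linear models, then, $v$ is latent by (A1) and is a key latent, without any use of (A4). Theorem 6 holds for these models under either description of key latents.

## 5. EXAMPLES

The following examples are not part of the proof. They show why the conventions in the statement are needed.

**The graph alone does not determine the output.** Take latents
$$K=\epsilon_K,\qquad L=K+\epsilon_L,\qquad N=L+\beta L^2+\epsilon_N,\qquad \beta\in\{0,1\}.$$
Give $K$ a pure child $e$, give $L$ pure children $a,b,c$, and give $N$ pure children $y,z$, all with coefficient 1. Let the errors be independent and standard normal, except that $\epsilon_L$ is bounded, with mean 0, variance 1 and third moment 1. Then
$$\sigma_{ea}=\sigma_{ey}=1,\qquad \sigma_{ab}=2,\qquad \sigma_{ay}=2+\beta,\qquad \sigma_{yz}>(2+\beta)^2/2,$$
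where the last relation is the Cauchy–Schwarz inequality for $L$ and $N$. Up to symmetry, the tetrad constraints not entailed by the graph are $\sigma_{ab}\sigma_{yz}=\sigma_{ay}\sigma_{bz}$ and $\sigma_{ea}\sigma_{yz}=\sigma_{ey}\sigma_{az}$. Both fail, and (A1)–(A4) hold for both values of $\beta$.

For $\beta=0$, FOFC outputs $\{a,b,c,e\}$, although $e$ is not a child of $L$. So the exception in Theorem 5 does occur. For $\beta=1$, FOFC outputs $\{a,b,c\}$, although $L$ still d-separates $e$ from every other indicator. Condition (1) distinguishes the two models, while their common graph cannot.

**Nonlinear models need (A4).** For $i=1,\dots,4$, let $L_i=L^2+\epsilon_i$ and $x_i=L_i+\delta_i$, where $L$ and the errors are independent and standard normal. Any two of the indicators $x_i$ have covariance 2, so FOFC outputs all four together. Yet none of the five latents satisfies (1).

**Growth cannot be interleaved arbitrarily.** Take six twins, numbered 1 to 6, and $GPar=1$. Grow $\{1,2,3\}$ to $\{1,2,3,4\}$, and then grow $\{1,2,5\}$ to $\{1,2,5,6\}$. Both starting triples have now been deleted from *PureList*, and no cluster contains both. No cluster can then reach all six indicators.

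## 6. FUTURE WORK

The forest test works because one vertex accounts for the covariances of a cluster. Models with several factors per cluster are governed by larger minors of the covariance matrix. It would be useful to know whether some small family of subgraphs can play the role of stars for them. A finite-sample version of Theorem 2, in which covariance ratios agree only approximately, could also guide the choice of $GPar$.
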